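# Limits of Loss Selection for Support Vector Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Support vector regression (SVR) is nonlinear in the responses, so the known lower bounds for linear smoothers do not apply to it. We ask how much this nonlinearity can gain. For every kernel, design and coercive convex loss, we show that under Gaussian noise a linear smoother matches the in-sample risk on $l$ points up to a factor $l^{o(1)}$ and a small additive term. The condition is that, with high probability, no residual exceeds the corresponding noise value in magnitude by more than $o(\sqrt{\log l})$ standard deviations. This threshold is sharp, and boundedness of the target cannot replace it. For L1- and L2-SVR we also give a bound with no condition on the residuals: at every target, kernel ridge regression with the same kernel is worse by at most a factor that depends only on the ratio of the tube width to the noise level. For L2-SVR this factor is optimal up to a constant.

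## 1 Introduction

Given inputs $\mathbf x_i$ and responses $y_i$, $i=1,\ldots,l$, a kernel machine solves

$$\min_{\mathbf w,b}\quad \frac12\mathbf w^T\mathbf w+\sum_{i=1}^l\rho_i\big(y_i-\mathbf w^T\phi(\mathbf x_i)-b\big)\tag{1.1}$$

and returns $\hat f(\mathbf x)=\mathbf w^T\phi(\mathbf x)+b$. Here $K(\mathbf x,\mathbf x')=\phi(\mathbf x)^T\phi(\mathbf x')$ is the kernel. Each loss $\rho_i:\mathbb R\to\mathbb R$ is convex and coercive, that is, $\rho_i(r)\to\infty$ as $|r|\to\infty$. L2-SVR uses $\frac C2(|r|-\epsilon)_+^2$, and L1-SVR uses $C(|r|-\epsilon)_+$. L2-SVR with $\epsilon=0$ is kernel ridge regression (KRR), which is linear in $\mathbf y$.

Chang and Lin (2005) identify the extra parameter $\epsilon$ as a difficulty of SVR model selection, and they derive leave-one-out (loo) bounds to tune it. Their experiments raise a more basic question. For L2-SVR, both their modified span bound and cross validation select an average $\ln\epsilon$ between $-8$ and $-5.6$ on all eight data sets, where $-8$ is the smallest value allowed. The selected models are thus close to KRR, and tuned L1-SVR does no better. How much can be gained by tuning $\epsilon$, or the whole loss?

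A large gain is conceivable. L2-SVR gives weight only to points outside the tube, and these are more frequent where the fit is poor. It might therefore refine its resolution near a jump. Linear smoothers cannot do this (Donoho and Johnstone 1998), and several separations between neural networks and kernel methods rest on lower bounds of that kind (Imaizumi and Fukumizu 2019; Hayakawa and Suzuki 2020). Those bounds cover (1.1) only for the squared loss.

We prove three results, stated here for Gaussian noise $z_i$ of unit variance.

1. Suppose that with probability $1-l^{-2}$, every residual satisfies $|y_i-\hat f(\mathbf x_i)|\le|z_i|+H$, where $H=o(\sqrt{\log l})$. Then lower bounds on the in-sample risk of linear smoothers hold for (1.1), up to a factor $l^{o(1)}$ and a small additive term. The kernel, design and losses are arbitrary and may depend on $l$ (Theorem 1). Theorem 2 gives a version for random designs.
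2. For a class of losses containing L1- and L2-SVR, no residual condition is needed. At every target, the risk of KRR is at most a constant times that of the machine divided by $E(|z_1|-\epsilon)_+^2$ (Theorem 3).
3. The threshold in the first result and the factor in the second are sharp (Theorem 4). Without the residual condition, a kernel machine can beat all linear smoothers by a power of $l$ even on targets bounded by one (Theorem 5).

Earlier comparisons of losses concern particular models. Smola, Murata, Schölkopf, and Müller (1998) choose $\epsilon$ by asymptotic efficiency in a location model. Cox (1983) approximates robust smoothing splines with a fixed smooth loss by linear ones, and Kalogridis (2026) gives convergence rates for general losses in kernel spaces. For Gaussian designs with dimension proportional to $l$, optimal losses are studied by Bean, Bickel, El Karoui, and Yu (2013) and Taheri, Pedarsani, and Thrampoulidis (2021). Closest in spirit is Arias-Castro and Donoho (2009), who show that at a fixed noise level the median filter has the same rate near edges as a linear filter.

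Dimension lower bounds (Kamath, Montasser, and Srebro 2020) do apply to every loss, since $\hat f$ lies in a space of dimension at most $l+1$. They say nothing about in-sample error. Our main step replaces this dimension by roughly $l$ times the mean squared error. Some assumption on the noise is necessary, because bounded noise allows nonquadratic losses to attain faster rates (Yi and Neykov 2021; Compton and Schramm 2026).

Section 2 reviews the linear lower bound, and Section 3 extends it to (1.1). Consequences for model selection are in Section 4, and examples showing sharpness are in Section 5. Section 6 concludes.

## 2 Lower Bounds for Linear Smoothers: a Review

Except in Theorem 2, the inputs are fixed, and we identify a function with its vector of values. We observe $\mathbf y=\mathbf f+\mathbf z$, where the $z_i$ are independent, identically distributed and symmetric, with variance one. Thus $\epsilon$ and $H$ are measured in noise standard deviations. The risk of the machine at the target $\mathbf f$ is

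$$R(\mathbf f)=E\|\mathbf d\|^2,\qquad \mathbf d=\hat{\mathbf f}-\mathbf f,$$

so its mean squared error is $R(\mathbf f)/l$. The letter $c$ denotes positive absolute constants that may change from line to line.

A linear smoother is an estimator $A\mathbf y+\mathbf h$ with fixed $A$ and $\mathbf h$. Let $\mu$ be a distribution of targets whose covariance $\Gamma$ has eigenvalues $\gamma_j$. The average risk of a linear smoother is at least $\operatorname{tr}\big((I-A)\Gamma(I-A)^T+AA^T\big)$. Minimizing over $A$ gives the lower bound

$$W(\mu)=\sum_j\frac{\gamma_j}{1+\gamma_j}.\tag{2.1}$$

For example, let $l$ be even, and let $\mu$ be uniform on the cyclic shifts of the square wave $(1,\ldots,1,-1,\ldots,-1)$. The $\gamma_j$ are its squared Fourier coefficients, equal to $4/(l\sin^2(\pi j/l))$ for odd $j$. Hence

$$W(\mu)\ge\sqrt l/c.\tag{2.2}$$

Under Gaussian noise, least squares over the $l$ shifts has risk $O(\log l)$. Linear smoothers therefore lose a power of $l$ at jumps.

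## 3 Lower Bounds for Kernel Machines

The optimal $\mathbf w$ of (1.1) is unique. If $b$ is not, we take the midpoint of its optimal interval. By the optimality conditions there is a vector $\mathbf a$ with

$$a_i\in\partial\rho_i(y_i-\hat f_i),\qquad \mathbf w=\sum_ia_i\phi(\mathbf x_i),\qquad\sum_ia_i=0.\tag{3.1}$$

We take the one of least norm. For SVR, $\mathbf a=\boldsymbol\alpha^*-\boldsymbol\alpha$ in the usual dual notation. Let $\Pi$ be the projection that subtracts the mean of a vector, and let $B=\Pi K\Pi$, with columns $B_t$. Then

$$B\mathbf a=\Pi(\mathbf f+\mathbf d).\tag{3.2}$$

Everything in Sections 3 and 4 also holds for machines without $b$, with $\Pi=I$. Let $\psi_i$ be the average of the one-sided derivatives of $\rho_i$.

Chang and Lin (2005, Lemma 1) locate the loo prediction at a support vector relative to its response. We need a related property for all losses.

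**Lemma 1** *If the other responses are fixed, then $a_t$ and $\hat f_t$ are nondecreasing in $y_t$.*

The proof is in Appendix A.

### 3.1 Bound for Arbitrary Convex Losses

Fix an integer $H\ge1$, and let $l\ge8$.

**Assumption 1** *There are an integer $M$ and a number $L$ such that $P(|z_1|\ge M)\le l^{-3}$, and the noise has an even density whose logarithm is $L$-Lipschitz on $[-M-H-4,\,M+H+4]$.*

For Gaussian noise we may take $M=\lceil\sqrt{6\log l}\,\rceil$ and $L=M+H+4$. For Laplace, logistic and finite-variance Student noise, $L$ is a constant.

**Definition 1** *A target is $H$-tame for the machine if the event*

$$G=\{\,|y_i-\hat f_i|\le|z_i|+H\text{ for all }i\,\}$$

*has probability at least $1-l^{-2}$.*

The event $G$ occurs whenever $\|\hat{\mathbf f}-\mathbf f\|_\infty\le H$. No smoothness of the target or the loss is involved.

Our plan is to condition on the integers $n_i=\lfloor|z_i|\rfloor$, which fix the scale of each dual variable. Let $\mathbf n=(n_i)$, and let $\mathcal N$ be the event that all $n_i<M+H+3$. Define $o_i(x)=\psi_i(x)-\psi_i(-x)$ for $x\ge0$, and $o_i(x)=0$ for $x<0$. On $G$, the variable $a_i$ lies in

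$$[\psi_i(-n_i-H-1),\ \psi_i(n_i+H+1)],\tag{3.3}$$

an interval of length $\omega_i=o_i(n_i+H+1)$. Let $\tilde a_i$ be the point of (3.3) nearest to $a_i$, and put

$$\bar a_i=E[\psi_i(z_i)\mid n_i],\qquad u_i=(\tilde a_i-\bar a_i)/\omega_i,$$

with $u_i=0$ if $\omega_i=0$. Then $|u_i|\le1$. With $\Omega=\operatorname{diag}(\omega_i)$, (3.2) gives

$$B\bar{\mathbf a}+B\Omega\mathbf u=\Pi(\mathbf f+\mathbf d)\qquad\text{on }G.\tag{3.4}$$

Let $E_i$ integrate over $z_i$, given $n_i$ and all other noise values.

**Lemma 2** *Under Assumption 1, every target satisfies*

$$E\Big[1_{\mathcal N}\sum_i(E_iu_i)^2\Big]\le2e^{3L}R(\mathbf f).$$

The proof is in Appendix B. Next define the span of the $t$th column by

$$S_t^2=\min_{\boldsymbol\lambda}\ \Big\|B_t-\sum_{j\ne t}\lambda_j\omega_jB_j\Big\|^2+\sum_{j\ne t}\lambda_j^2.\tag{3.5}$$

This is modeled on the regularized span of Chapelle, Vapnik, Bousquet, and Mukherjee (2002), which Chang and Lin (2005) adapt to SVR. We use columns of the kernel matrix in place of feature vectors. Because the $t$th column is left out, $S_t$ does not depend on $n_t$. Spans normally bound an error from above, but these bound it from below.

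**Lemma 3** *Under Assumption 1, every $H$-tame target satisfies*

$$E\Big[1_{\mathcal N}\sum_t\min\{1,\ o_t(n_t-2)^2S_t^2\}\Big]\le ce^{3L}(R(\mathbf f)+1).$$

The proof is in Appendix C. The ratio of $\omega_t$ to $o_t(n_t-2)$ can be arbitrarily large. However, increasing $n_t$ by $H+3$ turns the second number into the first. This shift leaves $S_t$ unchanged and costs only a likelihood ratio of the noise. For this reason the next result needs no growth or smoothness condition on the loss.

**Theorem 1** *Under Assumption 1, let $\Lambda=ce^{L(H+6)}$. For every machine (1.1) there is a symmetric matrix $0\preceq A\preceq I$ such that, for all $H$-tame targets $\mathbf f$ and $\mathbf f_0$ and with $\mathbf y=\mathbf f+\mathbf z$,*

$$E\|\mathbf f_0+A(\mathbf y-\mathbf f_0)-\mathbf f\|^2\le\Lambda\big(R(\mathbf f)+R(\mathbf f_0)+1\big)+\frac{5\|\mathbf f-\mathbf f_0\|^2}{l^2}.\tag{3.6}$$

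*For Gaussian noise and $H=o(\sqrt{\log l})$, we have $\Lambda=l^{o(1)}$.*

The proof is in Appendix D. Fixing $\mathbf f_0$ gives one linear smoother that serves all tame targets. The last term of (3.6) is $O(1/l)$ for uniformly bounded targets.

### 3.2 Bound for Random Designs

Now let the inputs be drawn independently from a distribution $P_X$ on a Euclidean space, independently of the noise. The probability in Definition 1 and the expectation in $R$ then include the inputs. Let $\|\cdot\|_X$ be the norm of $L^2(P_X)$, and put

$$R^+(f)=R(f)+l\,E\|\hat f-f\|_X^2.$$

Thus $R^+(f)/l$ is the sum of the in-sample and test errors.

**Theorem 2** *Under Assumption 1, for every machine with a bounded measurable kernel there is a function $k$ with the following property.* For all bounded $H$-tame targets $f$ and $f_0$, the linear smoother

$$\tilde f(\mathbf x)=f_0(\mathbf x)+\frac1l\sum_ik(\mathbf x,\mathbf x_i)\big(y_i-f_0(\mathbf x_i)\big)$$

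*satisfies*

$$l\,E\|\tilde f-f\|_X^2\le\Lambda\big(1+\|f-f_0\|_\infty^2\big)\big(R^+(f)+R^+(f_0)+1\big).$$

The proof is in Appendix E.

### 3.3 Bound for L1- and L2-SVR

Call an even, convex and coercive $\rho$ a *tube loss of width $\epsilon$* if it vanishes on $[-\epsilon,\epsilon]$ and $\psi(\epsilon+u)/u$ is nonincreasing in $u>0$. Examples are the L1- and L2-SVR losses, Huber's loss, and the Bayesian SVR loss of Chu, Keerthi, and Ong (2004). Define

$$\tau_\epsilon(z)=\operatorname{sign}(z)(|z|-\epsilon)_+,\qquad v(\epsilon)=E\,\tau_\epsilon(z_1)^2.$$

Let $A_C$ be the smoothing matrix of KRR with the same kernel and parameter $C$, and let $R_C(\mathbf f)$ be its risk.

**Theorem 3** *The following hold for every kernel, design and target.*

1. *Suppose that the noise is Gaussian and all $\rho_i$ equal a tube loss of width $\epsilon$. With $\delta=1/(1+\epsilon)$ and $C'=\psi(\epsilon+\delta)/\delta$,*
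$$R_{C'}(\mathbf f)\le\frac{c}{v(\epsilon)}R(\mathbf f).\tag{3.7}$$
2. *For L2-SVR with parameters $(C,\epsilon)$ and every noise vector,*
$$\|A_C(\mathbf f+\tau_\epsilon(\mathbf z))-\mathbf f\|^2\le2\|\hat{\mathbf f}-\mathbf f\|^2.\tag{3.8}$$
*Hence $R_C(\mathbf f)\le2R(\mathbf f)/v(\epsilon)$ for every symmetric noise law with $v(\epsilon)>0$.*

The proof is in Appendix F.

## 4 Consequences for Model Selection

### 4.1 Parameters Selected with Knowledge of the Target

Average (3.6) over independent $\mathbf f$ and $\mathbf f_0$ drawn from $\mu$, and use (2.1). If $\mu$ is supported on $H$-tame targets, we obtain

$$W(\mu)\le\Lambda\Big(2\int R\,d\mu+1\Big)+\frac{10\operatorname{tr}\Gamma}{l^2}.\tag{4.1}$$

Up to $\Lambda$ and the additive terms, the machine gains nothing from any property of $\mu$ beyond its mean and covariance. Combining (2.2) with (4.1) or (3.7) gives the following.

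**Corollary 1** *Let the noise be Gaussian. Suppose that either all shifts of the square wave are $H$-tame with $H=o(\sqrt{\log l})$, or the machine uses a tube loss of width $\epsilon=o(\sqrt{\log l})$. Then for every kernel, the mean squared error at some shift is at least $l^{-1/2-o(1)}$. For tube losses of bounded width, it is at least of order $l^{-1/2}$.*

If $K$ is circulant and all $\rho_i$ are equal, the risk is the same at every shift. The bound then holds at each single square wave, even when the kernel and loss are chosen with knowledge of that target.

### 4.2 Parameters Selected from the Data

Since (3.8) holds for every noise vector, it also covers cross validation, loo bounds and any other selection rule on a grid.

**Corollary 2** *Let the noise be Gaussian. Suppose that a rule uses the data to choose among $J$ L2-SVR models with widths at most $\epsilon_0$, and that it has risk $R_{\rm sel}(\mathbf f)$. Let $R_{\rm KRR}(\mathbf f)$ be the smallest risk of the same $J$ models with $\epsilon$ set to zero. Then*

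$$R_{\rm KRR}(\mathbf f)\le\frac{6R_{\rm sel}(\mathbf f)+6\log J+3}{v(\epsilon_0)}.$$

The proof is in Appendix F.3.

## 5 Examples

Both examples use machines without $b$.

### 5.1 Sharpness of the Bounds

Take L2-SVR with $K=I$ and $C=\sqrt l$. Then $\hat f_i=\frac C{1+C}\tau_\epsilon(y_i)$, a multiple of the soft thresholding estimator of Donoho and Johnstone (1994). Let $\mathbf e_j$ be the $j$th unit vector.

**Theorem 4** *For this machine, the targets $\pm\sqrt l\,\mathbf e_j$ are $H$-tame for every $H\ge\epsilon+1$ and have risk at most $lv(\epsilon)+3(\epsilon^2+2)$. Every linear smoother has risk at least $l/2$ at one of them.*

*Proof.* We have $|y_i-\hat f_i|\le\epsilon+|y_i|/(1+C)\le\epsilon+1+|z_i|$. The error is at most $|\tau_\epsilon(z_i)|$ for $i\ne j$, and at most $|z_j|+\epsilon+1$ for $i=j$. The uniform distribution on the targets has $\Gamma=I$, so (2.1) equals $l/2$. □

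Letting $l\to\infty$ shows that the factor in (3.7) cannot be below $1/(2v(\epsilon))$.

For Gaussian noise, $v(\epsilon)\le e^{-\epsilon^2/2}$. Taking $\epsilon=\eta\sqrt{\log l}$ with any fixed $0<\eta\le1$ gives a gain of at least $l^{\eta^2/2}/c$. Thus $\sqrt{\log l}$ is the exact scale, for both $H$ and $\epsilon$, at which polynomial gains begin.

For Laplace noise, $L=\sqrt2$ and $v(\epsilon)=e^{-L\epsilon}$. Taking $\epsilon=H-1$ shows that $\Lambda$ is then optimal up to an absolute constant.

### 5.2 Bounded Targets

The targets in Theorem 4 are tall spikes, so one might hope that bounded targets need no tameness assumption. This is false.

**Theorem 5** *For Gaussian noise and infinitely many $l$, there are a kernel, a loss that is the sum of two L2-SVR losses, and a finite set of targets with $\|\mathbf f\|_\infty\le1$, such that the machine has risk at most $c\,l^{1/3}\log l$ at every target. Every linear smoother has risk at least $l^{1/2}/c$ at one of them.*

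The proof is in Appendix G. The kernel makes the fit overshoot on a small set of points that depends on the target. The resulting large dual variables then switch on one feature from a large dictionary.

### 5.3 Discussion

Three restrictions should be kept in mind. First, Theorem 2 bounds the sum of the in-sample and test errors, so it gives no useful bound on the test error of a machine that interpolates the noise. Second, we have not proved that bounded targets are tame for specific kernels such as the RBF kernel. For SVR this matters only when $\epsilon$ is of order $\sqrt{\log l}$ or larger, since Theorem 3 covers narrower tubes. Third, for Gaussian noise and fixed $H$, we do not know whether $\Lambda=e^{O(\sqrt{\log l})}$ can be reduced to a power of $\log l$.

## 6 Conclusions

We have extended lower bounds for linear smoothers to kernel machines with arbitrary coercive convex losses. Under Gaussian noise, a polynomial gain in in-sample risk on bounded targets requires that, with probability above $l^{-2}$, some residual exceed the noise by an amount of order $\sqrt{\log l}$. For SVR it also requires a tube of at least that width. When $\epsilon$ is at most a fixed multiple of the noise level, SVR improves on tuned KRR by at most a constant factor, for every kernel, design and target. A bound in terms of the test error alone remains open.

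## A Proof of Lemma 1

Increase $y_t$, and let $\Delta$ denote the resulting changes. Write $r_i=y_i-\hat f_i$. Monotonicity of subdifferentials gives $\Delta a_i\Delta r_i\ge0$. By (3.1), $\|\Delta\mathbf w\|^2=\sum_i\Delta a_i\Delta\hat f_i$. Since $\Delta\hat f_i=-\Delta r_i$ for $i\ne t$,

$$\|\Delta\mathbf w\|^2\le\Delta a_t\Delta\hat f_t\le\Delta a_t\Delta y_t.$$

Hence $\Delta a_t\ge0$, and $\Delta a_t>0$ implies $\Delta\hat f_t\ge0$.

If $\Delta a_t=0$, then $\mathbf w$ is unchanged. For fixed $\mathbf w$, the one-sided derivatives of the objective in $b$ are nonincreasing in $y_t$. Thus neither endpoint of the optimal interval for $b$ decreases, and again $\Delta\hat f_t\ge0$. □

## B Proof of Lemma 2

Fix all noise values except $z=z_i$. By Lemma 1, $d_i(z)$ is nondecreasing. For an integer $0\le n<M+H+3$, put

$$\kappa_n=\max\{d_i(n+1),\ -d_i(-n-1)\}\ge0.$$

If $n_i=n$, then $|d_i(z)|\le\kappa_n$.

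Let $g$ be $\psi_i$ clipped to the interval (3.3). For almost every $z$ with $\lfloor|z|\rfloor=n$, we have $g(z)=\psi_i(z)$ and

$$g(z-\kappa_n)\le\tilde a_i\le g(z+\kappa_n).$$

The function $g$ is nondecreasing with total variation $\omega_i$, so $\int_{\mathbb R}|g(z\pm\kappa_n)-g(z)|\,dz=\kappa_n\omega_i$. By Assumption 1, the density of $z$ given $n_i=n$ is at most $e^L$. Therefore

$$|E_iu_i|\le e^L\kappa_n.$$

Write $q_n=P(n_i=n)$, so that $q_n\le e^Lq_{n+1}$. By monotonicity, $|d_i|\ge\kappa_n$ throughout one of the two intervals on which $n_i=n+1$. Hence, still conditionally on the other noise values,

$$q_n\kappa_n^2\le2e^LE\big[d_i^2\,1\{n_i=n+1\}\big].$$

Sum over $n$, integrate the other noise values, and sum over $i$. □

## C Proof of Lemma 3

We use Bessel's inequality in the following form. Suppose that the $z_t$ are independent and that $\chi_t$ is a function of $z_t$ with mean zero and variance one. For a square-integrable random vector $\mathbf X$,

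$$\sum_t\|E\chi_t\mathbf X\|^2\le E\|\mathbf X\|^2,\qquad\sum_j\sum_{t\ne j}(E\chi_tX_j)^2\le\sum_jE(E_jX_j)^2,\tag{C.1}$$

where $E_j$ integrates out $z_j$. The first inequality holds because the $\chi_t$ are orthonormal. The second follows because $E\chi_tX_j=E\chi_tE_jX_j$ for $t\ne j$.

We may assume $R(\mathbf f)<\infty$. Fix $\mathbf n$ in $\mathcal N$. Until the last step, all expectations are conditional on $\mathbf n$. Put

$$\pi=P(G^c),\qquad R_{\mathbf n}=E\|\mathbf d\|^2,\qquad Q_{\mathbf n}=\sum_jE(E_ju_j)^2.$$

If $\pi>1/l$, the sum in the lemma is at most $l\le l^2\pi$. So suppose $\pi\le1/l$.

Let $s_t=\operatorname{sign}(z_t)$. Let $G_t$ be the event that $G$ occurs for both signs of $z_t$, with everything else unchanged. Then $P(G_t^c)\le2/l$ and $E[s_t1_{G_t}]=0$. Define

$$U_{jt}=E[s_t1_{G_t}u_j],\qquad\mathbf h_t=E[s_t1_{G_t}\mathbf d].$$

Multiplying (3.4) by $s_t1_{G_t}$ and taking expectations gives

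$$\omega_tU_{tt}B_t+\sum_{j\ne t}U_{jt}\omega_jB_j=\Pi\mathbf h_t.$$

By the definition (3.5),

$$(\omega_tU_{tt})^2S_t^2\le\|\mathbf h_t\|^2+\sum_{j\ne t}U_{jt}^2.$$

We have $|U_{jt}-Es_tu_j|\le2/l$. The Cauchy–Schwarz inequality gives $\|\mathbf h_t-Es_t\mathbf d\|^2\le2R_{\mathbf n}/l$. Hence (C.1) with $\chi_t=s_t$ yields

$$\sum_t(\omega_tU_{tt})^2S_t^2\le6R_{\mathbf n}+2Q_{\mathbf n}+8.\tag{C.2}$$

It remains to bound $\omega_tU_{tt}$ from below. Let $a_t^\pm$ be the values of $a_t$ when $z_t$ is replaced by $\pm|z_t|$. Then

$$\omega_tU_{tt}=\tfrac12E\big[1_{G_t}(a_t^+-a_t^-)\big].$$

By Lemma 1, $a_t^+-a_t^-\ge0$. If $|d_t|\le1$ for both signs, the two residuals are at least $n_t-1$ and at most $1-n_t$, respectively. In that case $a_t^+-a_t^-\ge o_t(n_t-2)$. This event and $G_t$ occur together with probability at least $1-2Ed_t^2-2/l$. Thus

$$\omega_tU_{tt}\ge o_t(n_t-2)/4\qquad\text{whenever }Ed_t^2\le1/8.$$

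There are at most $8R_{\mathbf n}$ other indices. With (C.2), we obtain for either range of $\pi$ that

$$\sum_t\min\{1,o_t(n_t-2)^2S_t^2\}\le104R_{\mathbf n}+32Q_{\mathbf n}+128+l^2\pi.$$

Now integrate over $\mathbf n$ in $\mathcal N$, using Lemma 2 and $E\pi\le l^{-2}$. □

## D Proof of Theorem 1

Define

$$\Sigma=I+B\Omega^2B,\qquad A(\mathbf n)=I-\Sigma^{-1}\Pi,\qquad A=E[A(\mathbf n)\mid\mathcal N].$$

The matrices $\Sigma$ and $\Pi$ commute, so $0\preceq A(\mathbf n)\preceq I$. The matrix $A$ is deterministic and does not depend on the target. Also $P(\mathcal N)\ge1-l^{-2}$. The left-hand side of (3.6) equals

$$\operatorname{tr}A^2+\|(I-A)(\mathbf f-\mathbf f_0)\|^2.$$

### D.1 The Variance

Solving (3.5) gives $S_t^2=B_t^T(\Sigma-\omega_t^2B_tB_t^T)^{-1}B_t$. By the Sherman–Morrison formula,

$$\operatorname{tr}A(\mathbf n)\le1+\operatorname{tr}(I-\Sigma^{-1})=1+\sum_t\frac{\omega_t^2S_t^2}{1+\omega_t^2S_t^2}.$$

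Fix $n_j$ for all $j\ne t$, which fixes $S_t$. For $n<M$, Assumption 1 gives $q_n\le e^{L(H+3)}q_{n+H+3}$. Therefore

$$\sum_{n<M}q_n\min\{1,o_t(n+H+1)^2S_t^2\}\le e^{L(H+3)}\sum_{n<M+H+3}q_n\min\{1,o_t(n-2)^2S_t^2\}.$$

The values $n\ge M$ contribute at most $l^{-3}$ for each $t$. Integrate over the other $n_j<M+H+3$, sum over $t$, and apply Lemma 3. The result is

$$\operatorname{tr}A^2\le\operatorname{tr}A\le ce^{L(H+6)}(R(\mathbf f)+1).\tag{D.1}$$

### D.2 The Bias

Use the notation of Appendix C, with a superscript $0$ for quantities belonging to $\mathbf f_0$. Fix $\mathbf n$ in $\mathcal N$ with $\pi,\pi^0\le1/2$. Let $\bar{\mathbf u}$ and $\bar{\mathbf d}$ be the means of $\mathbf u$ and $\mathbf d$ given $\mathbf n$ and $G$. Conditioning on $G$ changes the mean of each $u_j$ by at most $2\pi$. Hence

$$\|\bar{\mathbf u}\|^2\le2Q_{\mathbf n}+8l\pi,\qquad\|\bar{\mathbf d}\|^2\le2R_{\mathbf n}.$$

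The vector $\bar{\mathbf a}$ and the matrix $\Omega$ do not depend on the target. Averaging (3.4) for each target and subtracting gives

$$\Pi(\mathbf f-\mathbf f_0)=B\Omega(\bar{\mathbf u}-\bar{\mathbf u}^0)-\Pi(\bar{\mathbf d}-\bar{\mathbf d}^0).$$

Both $\Sigma^{-1}B\Omega$ and $\Sigma^{-1}$ have operator norm at most one. Thus

$$\|(I-A(\mathbf n))(\mathbf f-\mathbf f_0)\|^2\le c\big(R_{\mathbf n}+R_{\mathbf n}^0+Q_{\mathbf n}+Q_{\mathbf n}^0+l\pi+l\pi^0\big).$$

By Markov's inequality, the remaining $\mathbf n$ have probability at most $5/l^2$ given $\mathcal N$. For these, the left-hand side is at most $\|\mathbf f-\mathbf f_0\|^2$. Jensen's inequality and Lemma 2 now give

$$\|(I-A)(\mathbf f-\mathbf f_0)\|^2\le ce^{3L}\big(R(\mathbf f)+R(\mathbf f_0)+1\big)+\frac{5\|\mathbf f-\mathbf f_0\|^2}{l^2}.\tag{D.2}$$

Adding (D.1) and (D.2) proves (3.6). For Gaussian noise, $L(H+6)=O(H\sqrt{\log l}+H^2)$, which gives the last assertion. □

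## E Proof of Theorem 2

Work in $L^2(P_X)$ with squared norm $l\|\cdot\|_X^2$. Let $\Pi$ subtract the mean under $P_X$, put $B_t=\Pi K(\cdot,\mathbf x_t)$, and define $B\mathbf a=\sum_ta_tB_t$. Then $B\mathbf a=\Pi f+\Pi(\hat f-f)$ replaces (3.2), and $\Sigma=I+B\Omega^2B^*$.

Condition on the inputs as well as on $\mathbf n$. Lemmas 1 and 2 are unchanged. In Appendices C and D, define $\mathbf h_t$ and $\bar{\mathbf d}$ from the function $\hat f-f$, and let $R_{\mathbf n}$ be the conditional mean of $\|\mathbf d\|^2+l\|\hat f-f\|_X^2$. The first inequality of (C.1) holds in any Hilbert space, so every step remains valid.

Averaging also over the inputs, we obtain a deterministic operator $0\preceq A\preceq I$ that satisfies (D.1) and (D.2) with $R^+$ in place of $R$. As $A$ has finite trace, it has an integral kernel $k$ with $\iint k^2\,dP_X\,dP_X=\operatorname{tr}A^2$. Then $E\tilde f=f_0+A(f-f_0)$, and independence of the observations gives

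$$l\,E\|\tilde f-E\tilde f\|_X^2\le\big(1+\|f-f_0\|_\infty^2\big)\operatorname{tr}A^2.$$

The last term of (D.2) is at most $5\|f-f_0\|_\infty^2/l$. Adding the bias and variance completes the proof. □

## F Proofs for Tube Losses

KRR with parameter $C'$ has $I-A_{C'}=(I+C'B)^{-1}\Pi$. Write $A=A_{C'}$. From $\Pi\mathbf a=\mathbf a$ and (3.2),

$$A\mathbf a/C'=(I-A)(\mathbf f+\mathbf d).\tag{F.1}$$

### F.1 Proof of Theorem 3, Part 1

Here $E_j$ integrates over the full Gaussian law of $z_j$. Let $p$ be the standard normal density, $q=P(z_1>\epsilon+2\delta)$ and $\omega=\psi(\epsilon+\delta)=C'\delta$. For $|x-\epsilon|\le2\delta$, the ratio $p(x)/p(\epsilon)$ lies between two absolute constants. With the usual Gaussian tail estimates, this gives

$$\sup_{|x|\ge\epsilon-\delta}p(x)\le cq/\delta,\qquad P(|z_1|>\epsilon-\delta)\le cq,\qquad v(\epsilon)\le c\delta^2q.\tag{F.2}$$

We first show that, with $\eta=(E_jd_j^2)^{1/2}$,

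$$|E_ja_j|\le cC'\eta.\tag{F.3}$$

Let $g$ and $\tilde a_j$ be $\psi$ and $a_j$ clipped to $[-\omega,\omega]$. By the definition of a tube loss, $\psi-g$ is odd and $C'$-Lipschitz. Since $a_j-\tilde a_j=(\psi-g)(z_j-d_j)$, we have $|E_j(a_j-\tilde a_j)|\le C'\eta$.

View $d_j$ as a function of $z_j$, and put $\kappa=\max\{d_j(\epsilon+2\delta),-d_j(-\epsilon-2\delta)\}$. Lemma 1 gives $\kappa\ge0$ and $q\kappa^2\le\eta^2$. There are two cases.

*Case 1: $\kappa\le\delta$.* For almost every $z_j$,

$$g(z_j-\kappa)\le\tilde a_j\le g(z_j+\kappa).$$

For $|z_j|\le\epsilon+2\delta$, this holds because $|d_j|\le\kappa$. For larger $|z_j|$, all three quantities equal $\omega\operatorname{sign}(z_j)$, by monotonicity of $a_j$. The difference $g(z+\kappa)-g(z-\kappa)$ vanishes for $|z|<\epsilon-\delta$ and has integral $4\kappa\omega$. Since $Eg(z_j)=0$, (F.2) gives $|E_j\tilde a_j|\le cC'q\kappa\le cC'\eta$.

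*Case 2: $\kappa>\delta$.* Now $q\le\sqrt q\le\eta/\delta$. If $a_j\ne0$, then $|z_j|>\epsilon-\delta$ or $|d_j|\ge\delta$. Hence $|E_j\tilde a_j|\le\omega(cq+\eta/\delta)\le cC'\eta$.

This proves (F.3). Taking expectations in (F.1) then bounds the bias:

$$\|(I-A)\mathbf f\|^2\le cR(\mathbf f).$$

For the variance, put

$$\chi_t=\operatorname{sign}(z_t)1\{|z_t|>\epsilon+2\delta\}/\sqrt{2q},\qquad D_t=E[\chi_ta_t]/C'.$$

Multiply (F.1) by $\chi_t$, take expectations, and move the coordinates $j\ne t$ of $\mathbf a$ to the right-hand side. By (C.1) and (F.3),

$$\sum_tD_t^2\|A\mathbf e_t\|^2\le cR(\mathbf f).$$

As in Appendix C, $a_t^+-a_t^-\ge0$. If $|z_t|>\epsilon+2\delta$ and $|d_t|\le\delta$ for both signs, this difference is at least $2\omega$. Therefore

$$D_t\ge\frac{2\delta}{\sqrt{2q}}\Big(q-\frac{Ed_t^2}{\delta^2}\Big).$$

Thus $D_t^2\ge\delta^2q/2$ except for at most $2R(\mathbf f)/(\delta^2q)$ indices. Since $\|A\mathbf e_t\|\le1$, we get $\operatorname{tr}A^2\le cR(\mathbf f)/(\delta^2q)$. With (F.2) and $v(\epsilon)\le1$, this proves (3.7). □

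### F.2 Proof of Theorem 3, Part 2

For L2-SVR, take $C'=C$. Then

$$\mathbf a/C=\tau_\epsilon(\mathbf z-\mathbf d)=\tau_\epsilon(\mathbf z)-D\mathbf d$$

for a diagonal matrix $0\preceq D\preceq I$. Substituting into (F.1) gives

$$A(\mathbf f+\tau_\epsilon(\mathbf z))-\mathbf f=(I-A)\mathbf d+AD\mathbf d.$$

Because $(I-A)^2+A^2\preceq I$, the squared norm of the right-hand side is at most $\|\mathbf d\|^2+\|D\mathbf d\|^2$. This proves (3.8). The expected squared norm of the left-hand side is

$$\|(I-A)\mathbf f\|^2+v(\epsilon)\operatorname{tr}A^2\ge v(\epsilon)R_C(\mathbf f).\qquad\square$$

### F.3 Proof of Corollary 2

Let $X_j$ be the norm on the left-hand side of (3.8) for the $j$th model. It is a 1-Lipschitz function of $\mathbf z$, and $EX_j^2\ge v(\epsilon_0)R_{\rm KRR}(\mathbf f)$.

A 1-Lipschitz function $X$ of a standard Gaussian vector satisfies $\operatorname{Var}X\le1$ and $Ee^{s(X-EX)}\le e^{s^2/2}$ for all real $s$ (Boucheron, Lugosi, and Massart 2013). Hence

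$$E\min_jX_j\ge\sqrt{v(\epsilon_0)R_{\rm KRR}(\mathbf f)}-1-\sqrt{2\log J}.$$

By (3.8), $E\min_jX_j\le\sqrt{2R_{\rm sel}(\mathbf f)}$. Rearrange and square. □

## G Proof of Theorem 5

Let $m$ be a large integer, $l=2m^6+m^5$ and $\epsilon=2\sqrt{\log l}$. Choose $\mathbf g_1,\ldots,\mathbf g_{m^3}\in\{-1,1\}^{m^2}$ with $|\mathbf g_i^T\mathbf g_j|\le m^{3/2}$ for $i\ne j$. Such vectors exist: by Hoeffding's inequality, a random choice fails with probability at most $2m^6e^{-m/2}$.

For $\boldsymbol\theta\in\mathbb R^{m^2}$ and $\boldsymbol\beta\in\mathbb R^{m^3}$, define $\mathbf h(\boldsymbol\theta,\boldsymbol\beta)\in\mathbb R^l$ to be constant on blocks of three types:

| Type | Number of blocks | Points per block | Value on the $j$th block |
|---|---|---|---|
| I | $m^2$ | $m^4$ | $\theta_j$ |
| II | $m^3$ | $m^3$ | $\beta_j$ |
| III | $m^3$ | $m^2$ | $\epsilon(3\mathbf g_j^T\boldsymbol\theta/m^2-\beta_j)$ |

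Taking $\mathbf w=(\boldsymbol\theta,m^2\boldsymbol\beta)$ defines a feature map and hence a kernel. The loss is

$$\rho(r)=\frac12r^2+\frac{m^2}{2\epsilon^2}(|r|-\epsilon)_+^2.$$

Let $\mathbf 1_j$ indicate the $j$th block of type III. The targets are

$$\mathbf f_j=\mathbf h(\mathbf g_j,\mathbf e_j)-2\epsilon\mathbf 1_j,\qquad j=1,\ldots,m^3.$$

The target $\mathbf f_j$ vanishes on its own type III block and is at most $3\epsilon/\sqrt m$ in magnitude on the others. Thus $\|\mathbf f_j\|_\infty\le1$ for large $m$.

**Linear smoothers.** For uniform $j$, the covariance of $\mathbf f_j$ restricted to the type II points has $m^3-1$ eigenvalues equal to one. By interlacing and (2.1), every linear smoother has average risk at least $(m^3-1)/2$.

**The machine.** Put

$$Q(\boldsymbol\theta,\boldsymbol\beta)=\|\mathbf h(\boldsymbol\theta,\boldsymbol\beta)\|^2+\|\boldsymbol\theta\|^2+m^4\|\boldsymbol\beta\|^2.$$

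The objective minus $Q/2$ is convex. Therefore the distance from $(\mathbf g_j,\mathbf e_j)$ to the minimizer, in the norm $\sqrt Q$, is at most the dual norm of the gradient at $(\mathbf g_j,\mathbf e_j)$.

At this point the residual vector is $\mathbf r=\mathbf z-2\epsilon\mathbf 1_j$. Write $\tau_\epsilon(r_i)=z_i-\epsilon+\xi_i$ on the support of $\mathbf 1_j$, and $\tau_\epsilon(r_i)=\xi_i$ elsewhere. In both cases $|\xi_i|\le|\tau_\epsilon(z_i)|$. With $Z=\mathbf 1_j^T\mathbf z$, the negative gradient applied to a direction $(\boldsymbol\theta,\boldsymbol\beta)$ is

$$\mathbf z^T\mathbf h-2\epsilon\mathbf 1_j^T\mathbf h+\frac{m^2}{\epsilon^2}\boldsymbol\xi^T\mathbf h+\frac Z\epsilon\big(3\mathbf g_j^T\boldsymbol\theta-m^2\beta_j\big)-(3m^2+1)\mathbf g_j^T\boldsymbol\theta,\tag{G.1}$$

where $\mathbf h=\mathbf h(\boldsymbol\theta,\boldsymbol\beta)$. The terms $\pm m^4\beta_j$ from the loss and the regularizer have cancelled.

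If $Q\le1$, then $\|\mathbf h\|\le1$, $\|\boldsymbol\theta\|\le m^{-2}$ and $\|\boldsymbol\beta\|\le m^{-2}$. The last four terms of (G.1) are then at most $2\epsilon m$, $m^2\|\boldsymbol\xi\|$, $4|Z|$ and $4m$ in magnitude. We have $EZ^2=m^2$ and $m^4E\|\boldsymbol\xi\|^2\le m^4l\,e^{-\epsilon^2/2}\le1$.

The expected squared dual norm of the first term is the sum of the eigenvalues of the form $\|\mathbf h\|^2$ relative to $Q$. Each is at most one. Interlacing with the subspace $\boldsymbol\theta=\mathbf 0$, which has codimension $m^2$, bounds the sum by

$$m^2+m^3\,\frac{m^3+m^2\epsilon^2}{m^4}\le3m^2$$

for large $m$. Hence $E\|\hat{\mathbf f}-\mathbf h(\mathbf g_j,\mathbf e_j)\|^2\le c\epsilon^2m^2$. Finally, $\|\mathbf h(\mathbf g_j,\mathbf e_j)-\mathbf f_j\|^2=4\epsilon^2m^2$, so $R(\mathbf f_j)\le c\,l^{1/3}\log l$. □
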